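# Optimal Nonparametric Prediction of Stationary Spatial Functional Data: Which Fixed Sampling Designs Allow It?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary random field, consisting of a functional covariate and an integrable real response, is observed once along a deterministic sequence of sites in $\mathbb R^N$. We determine the designs on which a single rule learns, for every such field, the conditional expectation of the response at an unsampled site given all the data. They are exactly the designs in which every finite configuration of sites, target included, has a translate made of sampled sites. On these designs an explicit predictor converges almost surely, with no mixing, ergodicity, smoothness or small ball assumption. On any other design, every rule fails for some bounded field with a finite range of dependence.

For fields with a prescribed modulus of continuity in mean, it is necessary and sufficient that such translates exist up to arbitrarily small errors. Continuous paths alone do not permit this relaxation when the sites and the target are uniformly separated and the covariate space contains a segment. For such covariate spaces, the same criteria govern supervised classification.

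***Key words*:** Fixed design; Functional covariate; Stationary random field; Supervised classification; Universal consistency.

## 1. Introduction

Surveys in fisheries, soil science and air quality often record a curve and a scalar response at each of a set of stations. The response must then be predicted at a site where only the curve is available. The stations are usually imposed by logistics, and the field is seen only once. Any knowledge of the spatial dependence must therefore come from the data used for prediction.

Kriging gives the best linear predictor when the covariance is known (Cressie, 1993). Gupta & Hidalgo (2020) and Siviero et al. (2022) study linear prediction with a nonparametrically estimated second-order structure. Kernel prediction of mixing lattice fields from a neighborhood of the target goes back to Biau & Cadre (2004). Ternynck (2014) and Dabo-Niang et al. (2016) weight the observations by a second kernel acting on the sites. Menezes et al. (2010) and Kurisu (2020) treat randomly drawn sites. For discrimination, kernel rules are given by Ferraty & Vieu (2006) for curves and by Younso (2017) for spatial data. These works provide sufficient conditions for particular methods and sampling schemes.

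Our starting point is Ndiaye, Dabo-Niang & Ngom (2022), who study a two-kernel predictor and classifier for functional covariates under a fixed design. In their simulations, the kernel on the sites reduces the error considerably. Their convergence theorems, however, have the regression function as their limit, and a predictor that ignores the sites has the same limit. Their Corollary 1 states convergence to the response itself, which is possible only when the response is a function of the data. The quantity that measures what the neighbors can contribute is the conditional expectation of the response given all the data. We ask on which fixed designs it can be learned.

One case is classical. If the design is the whole past of a time series, this conditional expectation can be learned for every stationary ergodic process (Ornstein, 1978; Morvai, Yakowitz & Györfi, 1996; Algoet, 1999). These schemes search the past for recurrences of the current pattern. On a general design, the recurrences may fall on unsampled sites. Chandgotia & Weiss (2019) consider general sets of times, but for another question: whether they determine the present of a zero-entropy process with known law.

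In this work, we give necessary and sufficient conditions on the design.

- For all stationary fields with integrable response, the condition is that the design contains an exact copy of each of its finite configurations, target included (Theorem 1).
- For fields with a prescribed modulus of continuity in mean, arbitrarily accurate copies are necessary and sufficient (Theorem 2).
- For fields that merely have continuous paths, exact copies are again necessary, provided the sites and the target are separated and a real covariate is allowed (Theorem 3).

In all three cases the criterion is unchanged if the fields are required to have a finite range of dependence. Thus mixing assumptions do not enlarge the class of usable designs. The results also separate fixed from random sampling. On a randomly jittered grid, one rule handles each continuous field for almost every design, yet for almost every design no rule handles all continuous fields (Corollary 2).

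Several ideas are borrowed. Averaging matched responses over nested patterns, and the martingale argument that follows, are due to Morvai et al. (1996). We replace their recurrence times by a count along a finite chain of translations. The chain is built by the induction that finds finite-sum sets in return times (Furstenberg, 1981). Chandgotia & Weiss (2019) also combine stationarity with difference sets. The counterexamples use the familiar additive form of secret sharing (Shamir, 1979), and one is built in stages against a given rule, as in Ryabko (1988).

## 2. Prediction Model and Predictor

The target is $s_0=0\in\mathbb R^N$. A *design* is a deterministic sequence $\mathcal O=\{s_1,s_2,\dots\}$ of distinct nonzero sites. Write
$$\mathcal O_n=\{s_1,\dots,s_n\},\qquad \mathcal S_n=\mathcal O_n\cup\{0\},\qquad \mathcal S=\mathcal O\cup\{0\}.$$

Let $Z_s=(X_s,Y_s)$, $s\in\mathbb R^N$, be a random field. The response $Y_s$ is real. The covariate $X_s$ lies in a separable semi-metric space $(\mathcal E,d)$ with its Borel σ-field. Here $d$ is symmetric and satisfies the triangle inequality.

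At sample size $n$ the data are $(X_0,Z_{s_1},\dots,Z_{s_n})$. A *rule* is a sequence $\widetilde Y_n$ of measurable real functions of these data. It may depend on the whole design, but not on the law of the field. Set
$$\mathcal G=\sigma(X_0,Z_{s_1},Z_{s_2},\dots),\qquad Y^*=\mathbb E(Y_0\mid\mathcal G).$$
For square integrable variables,
$$\mathbb E(Y_0-\widetilde Y_n)^2=\mathbb E(Y_0-Y^*)^2+\mathbb E(\widetilde Y_n-Y^*)^2 .$$
So $Y^*$ is the optimal predictor, and it is at least as good as the regression $\mathbb E(Y_0\mid X_0)$.

**Definition 1.** The design is *replicating* if, for every finite $F\subset\mathcal S$, there is $t\in\mathbb R^N$ with $t+F\subset\mathcal O$. It is *nearly replicating* if, for every finite $F\subset\mathcal S$ and $\varepsilon>0$, there is $t$ such that each point of $t+F$ is at distance at most $\varepsilon$ from a site of $\mathcal O$.

Only one copy of each configuration is required, and it may be arbitrarily far away.

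**Definition 2.** A *$(k,M,\varepsilon)$-chain* consists of points $t_1,\dots,t_M\in\mathbb R^N$ and sites $s(a,b,i)\in\mathcal O$ such that
$$\|s(a,b,i)-(t_b-t_a+s_i)\|\le\varepsilon,\qquad 1\le a<b\le M,\quad 0\le i\le k. \tag{1}$$

By Lemma 1, replicating designs have chains of all sizes with $\varepsilon=0$. Nearly replicating designs have them for every $\varepsilon>0$.

The predictor compares discretized observations. For a shift $u\in[0,1]$, which we omit from the notation, put
$$q_k(y)=2^{-k}\big\lfloor 2^k\big(\max(-k,\min(y,k))+u\big)\big\rfloor-u .$$
This function takes $k2^{k+1}+1$ values and satisfies
$$q_l\circ q_k=q_l\ \ (l\le k),\qquad |q_k(y)|\le\min(|y|,k)+1,\qquad q_k(y)\to y. \tag{2}$$

Fix a dense sequence $(x_m)$ in $\mathcal E$ and let $Q_k(x)=(q_k(d(x,x_m)))_{m\le k}$. The *level-$k$ code* of $z=(x,y)$ is $(Q_k(x),q_k(y))$. With $\Delta(z,z')=\min\{1,d(x,x')+|y-y'|\}$, a union bound over the $k+1$ coordinates gives
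$$\operatorname{Leb}\{u:\ z\text{ and }z'\text{ have different level-}k\text{ codes}\}\le (k+1)2^k\Delta(z,z'). \tag{3}$$

The *pattern* around a point $t$ is
$$\Pi_k(t)=\Big(Q_k(X_t),\ \big(Q_k(X_{t+s_i}),q_k(Y_{t+s_i})\big)_{1\le i\le k}\Big).$$
For each $u$, it takes at most $K_k=(k2^{k+1}+1)^{(k+1)^2}$ values.

Finally, fix a nondecreasing function $\omega$ on $[0,1]$ with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$. The predictor has an *exact version*, for replicating designs, and an *approximate version*, for nearly replicating designs. Only the latter uses $\omega$.

**Step 1.** Start from $k_1=1$. Given $k_l$, put $M_l=2^lK_{k_l}$. In the exact version, put $\varepsilon_l=0$. In the approximate version, take $\varepsilon_l\in(0,1]$ with
$$M_l^2(k_l+1)^22^{k_l}\,\omega(\varepsilon_l)\le2^{-l}. \tag{4}$$
Choose a $(k_l,M_l,\varepsilon_l)$-chain, and then $k_{l+1}>k_l$ such that all its sites lie in $\mathcal O_{k_{l+1}}$. This step uses neither the data nor $u$.

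**Step 2.** For $a<b$, read a level-$k_l$ pattern from the sites $s(a,b,0),\dots,s(a,b,k_l)$ of the $l$th chain, the first of which plays the role of the center. Let $b(a)$ be the least $b>a$ for which this pattern equals $\Pi_{k_l}(0)$. Let $\mathcal A_l$ be the set of indices $a$ for which $b(a)$ exists. Put
$$W_l=\frac1{M_l}\sum_{a\in\mathcal A_l}q_l\big(Y_{s(a,b(a),0)}\big). \tag{5}$$

**Step 3.** For $n\ge k_2$, let $\ell_n=\max\{l:k_{l+1}\le n\}$ and define
$$\widehat Y_n(u)=\frac1{\ell_n}\sum_{l=1}^{\ell_n}W_l,\qquad \widehat Y_n=\operatorname*{median}_{u\in[0,1]}\ \widehat Y_n(u). \tag{6}$$
We use the lower median under Lebesgue measure. Both quantities are set to $0$ for $n<k_2$.

## 3. Assumptions and Large Sample Properties

We use the following assumptions.

**H1:** The finite-dimensional distributions of $Z$ are translation invariant, and $\mathbb E|Y_0|<\infty$.

**H2:** There is a constant $C$, which may depend on the field, such that $\mathbb E\Delta(Z_0,Z_h)\le C\omega(\|h\|)$ for $\|h\|\le1$.

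A field has *finite range* if, for some $R$, its restrictions to any two sets at distance greater than $R$ are independent.

**Remark 1.** H1 includes no ergodicity and no regularity of the paths, so a nugget effect is allowed. For Theorem 1, the field need only be defined on the group generated by $\mathcal S$. For lattice designs, that theorem is thus a statement about ordinary lattice fields. In H2, the single choice $\omega(t)=1/\log(e/t)$ covers every field that is Hölder continuous in mean, whatever its exponent.

**Theorem 1.** *For any design, the following statements are equivalent.*

*(a) The design is replicating.*

*(b) Some rule converges to $Y^*$ almost surely for every field satisfying H1, and also in mean square whenever $\mathbb EY_0^2<\infty$.*

*(c) Some rule converges to $Y^*$ in probability for every bounded, finite-range field satisfying H1.*

*Under (a), the exact version of (6) satisfies (b).*

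On an irregular design, exact copies usually do not exist. The next result says when regularity of the field compensates for this.

**Theorem 2.** *For any design and any $\omega$ as above, the following statements are equivalent.*

*(a) The design is nearly replicating.*

*(b) Some rule converges to $Y^*$ almost surely for every field satisfying H1 and H2, and also in mean square whenever $\mathbb EY_0^2<\infty$.*

*(c) Some rule converges to $Y^*$ in probability for every bounded, finite-range field satisfying H1 and H2.*

*Under (a), the approximate version of (6) satisfies (b).*

Both theorems hold for every $\mathcal E$. Taking $\mathcal E$ to be a single point gives prediction without covariates.

The positive statements extend to arrays that are only locally stationary around the target.

**Corollary 1.** *Let the design be replicating and $Z$ satisfy H1, or let the design be nearly replicating and $Z$ satisfy H1 and H2. Suppose that at sample size $n$ the data come from a field $Z_{s,n}$ with*
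$$\mathbb E\Delta(Z_{s,n},Z_s)\le C(1+\|s\|)n^{-\beta}$$
*for some unknown $C,\beta>0$. There is a sequence $m_n\le n$, depending only on the design, such that $\widehat Y_{m_n}$ computed from these data converges in probability to the optimal predictor $Y^*$ of $Z$.*

### 3.1. Continuous Fields With Unknown Modulus

The criterion in Theorem 2 does not depend on $\omega$, and every stationary field with continuous paths satisfies H2 for some $\omega$. One might therefore expect near replication to suffice for all continuous fields. This is false.

**H3:** The paths $s\mapsto Z_s$ are almost surely continuous.

**H4:** The design is separated: $\inf\{\|s-s'\|:s,s'\in\mathcal S,\ s\ne s'\}>0$.

**H5:** The space $\mathcal E$ contains an isometric copy of a nondegenerate interval.

H4 is the usual increasing-domain condition. H5 holds in $\mathbb R$, and in any vector space of curves with a nonzero seminorm.

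**Theorem 3.** *Under H4 and H5, the following statements are equivalent.*

*(a) The design is replicating.*

*(b) Some rule converges to $Y^*$ almost surely for every field satisfying H1 and H3.*

*(c) Some rule converges to $Y^*$ in probability for every bounded, finite-range field satisfying H1 and H3.*

**Remark 2.** H4 cannot simply be dropped. If the sites accumulate at the target, the response at the nearest site converges to $Y_0=Y^*$ for every continuous field.

## 4. Application to Supervised Classification

Let $Y_s$ take values in $\{1,\dots,J\}$, with $J\ge2$. The posterior probabilities given all the data, and the corresponding Bayes error, are
$$p_j^*=\mathbb P(Y_0=j\mid\mathcal G),\qquad L^*=1-\mathbb E\max_jp_j^* .$$
The error $L^*$ is at most the Bayes error based on $X_0$ alone. Call a sequence of classifiers *optimal* for a field if its probability of error tends to $L^*$.

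Run Steps 1–3 from $k_1=J$, with $q_l(y)$ replaced by $\mathbf 1\{y=j\}$ in (5). Denote the result by $\widehat p_{n,j}$, and let $\widehat g_n$ be the smallest maximizer of $j\mapsto\widehat p_{n,j}$.

**Theorem 4.** *Assume H5.*

1. *A classifier that is optimal for all fields satisfying H1 exists if and only if the design is replicating.*
2. *A classifier that is optimal for all fields satisfying H1 and H2 exists if and only if the design is nearly replicating.*
3. *Under H4, statement 1 remains true if the covariate is required to have continuous paths and the label to be continuous in probability.*

*Whenever the design condition holds, the corresponding version satisfies $\widehat p_{n,j}\to p_j^*$ almost surely, and $\widehat g_n$ is optimal. Each condition remains necessary if only finite-range fields are considered.*

## 5. Behavior of Some Usual Designs

Table 1 applies the criteria. Randomly generated designs are drawn once and then held fixed, and their entries hold almost surely. The *jittered grid* is $\mathcal S=\{i+\xi_i-\xi_0:i\in\mathbb Z^N\}$, where the $\xi_i$ are independent and uniform on $[0,1/2]^N$.

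TABLE 1: Replication properties.

| | Design | Replicating | Nearly replicating |
|---|---|---|---|
| 1 | Lattice or lattice orthant, with the target as its only missing site | yes | yes |
| 2 | $\mathcal S$ is the set of finite subset sums of nonzero vectors $v_1,v_2,\dots$ | yes | yes |
| 3 | Sites of $\mathbb Z^N\setminus\{0\}$ kept independently with probability $p>0$ | yes | yes |
| 4 | Jittered grid, or homogeneous Poisson sample | no | yes |
| 5 | Grid with an off-grid target: $\mathcal O=v+\mathbb Z^N$, $v\notin\mathbb Z^N$ | no | no |
| 6 | Two transects: $\mathcal S=\mathbb Ze_1\cup\mathbb Ze_2$ | no | no |
| 7 | Bounded design not accumulating at the target | no | no |

Rows 1 and 2 follow from Lemma 2. Row 1 covers the growing rectangles of Ndiaye et al. (2022) with a fixed target. Row 2 shows that a replicating design can be arbitrarily sparse.

Row 3 and the positive entry of row 4 follow from the Borel–Cantelli lemma, applied in disjoint regions. In row 4, almost surely no sampled site is the sum of two sampled sites, so $\{0,s_1\}$ has no exact copy.

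In rows 5 and 6, the configurations $\{0,v\}$ and $\{0,\pm e_1,\pm e_2\}$ have no accurate copy. Each transect alone is replicating, so adding sites can improve the optimal predictor while making it impossible to learn.

In row 7, near replication and compactness would give $t$ with $t+\overline{\mathcal S}\subset\overline{\mathcal O}\subset\overline{\mathcal S}$. Boundedness forces $t=0$, and hence $0\in\overline{\mathcal O}$.

**Corollary 2.** *Assume H5, and let the jittered grid be drawn independently of the field.*

1. *There is a rule such that, for each field satisfying H1 and H3, for almost every design, the rule converges almost surely to $Y^*$.*
2. *For almost every design, each rule fails to converge in probability to $Y^*$ for some bounded, finite-range field satisfying H1 and H3.*

## 6. Conclusion

Whether the optimal spatial predictor can be learned for all stationary fields with integrable response depends only on a geometric property of the design. Exact replication is the criterion without regularity, and near replication is the criterion under a prescribed modulus of continuity in mean. Restricting the dependence to a finite range changes neither criterion.

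The results concern consistency and give no rates. Predictor (6) needs very large samples, and its purpose is to establish what is possible. For continuous fields with unknown modulus, we have not determined the criterion when the design is not separated or when there is no covariate.

## Appendix A. Proofs of the Theorems and Corollaries

### Appendix A.1. Preliminary Results

We use two classical facts about a filtration $(\mathcal H_l)$.

**(F1)** If $D_l$ is $\mathcal H_{l+1}$-measurable, $\mathbb E(D_l\mid\mathcal H_l)=0$ and $\sum_l\mathbb ED_l^2/l^2<\infty$, then $L^{-1}\sum_{l\le L}D_l\to0$ almost surely.

**(F2)** (Blackwell & Dubins, 1962.) If $f_l\to f$ almost surely and $\sup_l|f_l|$ is integrable, then $\mathbb E(f_l\mid\mathcal H_l)\to\mathbb E(f\mid\bigvee_l\mathcal H_l)$ almost surely.

**Lemma 1.** *A replicating design has a $(k,M,0)$-chain for all $k$ and $M$. A nearly replicating design has a $(k,M,\varepsilon)$-chain for all $k$, $M$ and $\varepsilon>0$.*

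**Lemma 2.** *A design fails to be replicating if and only if there is a finite $F\subset\mathcal S$, with $0\in F$ and $|F|\ge2$, such that $t+F\not\subset\mathcal S$ for every $t\ne0$.*

For such an $F$, we fix for each $s\in\mathcal O$ an element
$$j(s)\in F\setminus\{0\}\quad\text{with}\quad s\notin\mathcal S-j(s). \tag{7}$$

In the next lemma and in the proofs of the positive statements, $u$ is uniform on $[0,1]$ and independent of the field.

**Lemma 3.** *Assume H1 for the exact version, and H1 and H2 for the approximate version. There is a constant $C'$ such that, for every $l$ and every bounded measurable $h$, with $k=k_l$,*
$$\Big|\mathbb E\,\frac1{M_l}\sum_{a\in\mathcal A_l}h\big(u,\Pi_k(0),q_k(Y_{s(a,b(a),0)})\big)-\mathbb E\,h\big(u,\Pi_k(0),q_k(Y_0)\big)\Big|\le C'2^{-l}\sup|h| .$$

Call a rule *sign-consistent* for a field if
$$\mathbb P(Y^*\ne0,\ \widetilde Y_nY^*\le0)\to0 .$$
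Convergence in probability to $Y^*$ implies sign consistency. So does optimality of a classifier when the labels are $\pm1$, since its excess error is $\mathbb E\big[|Y^*|\mathbf 1\{\widetilde Y_nY^*\le0\}\big]$. All our counterexamples exclude sign consistency.

**Lemma 4.** *Let a field $(X,\Lambda)$ with values in $[1,2]\times\{-1,1\}$ have law $\mathbb P_\theta$, where $\theta=\pm1$. Suppose that:*

*(i) the law of $\big((X_s)_{s\in\mathcal S},(\Lambda_s)_{s\in\mathcal O}\big)$ does not depend on $\theta$;*

*(ii) some function $\zeta\in\{-1,0,1\}$ of $(X_s,\Lambda_s)_{s\in\mathcal O}$ is nonzero with positive probability, and $\Lambda_0=\theta\zeta$ on $\{\zeta\ne0\}$.*

*Then no rule is sign-consistent for both values of $\theta$. This holds for the model with covariate $X$ and response $\Lambda$, and for the model with constant covariate and response $X\Lambda$.*

**Lemma 5.** *Let $\nu$ be a Borel probability measure on a compact metric space $\mathbb K$. There is a continuous $g:\mathbb K\to\mathbb R$ that generates the Borel σ-field up to $\nu$-null sets.*

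### Appendix A.2. Proofs

#### Appendix A.2.1. Proofs of Lemmas 1 and 2

For Lemma 1, let $\delta=0$ in the replicating case and $\delta=\varepsilon/M$ otherwise. Start from $t_1=0$. Suppose that a $(k,m,(m-1)\delta)$-chain has been built. Apply Definition 1, with tolerance $\delta$, to the finite set
$$\mathcal S_k\cup\{s(a,m,i):a<m,\ 0\le i\le k\}\subset\mathcal S .$$
Let $t$ be the resulting translation, and put $t_{m+1}=t_m+t$. Choose $s(m,m+1,i)\in\mathcal O$ within $\delta$ of $t+s_i$. For $a<m$, choose $s(a,m+1,i)\in\mathcal O$ within $\delta$ of $t+s(a,m,i)$. Then (1) holds with tolerance $m\delta$, which completes the induction.

For Lemma 2, a set $F$ as in the statement has no translate in $\mathcal O$, since $t=0$ is excluded by $0\in F$. Conversely, suppose the design is not replicating. The sets
$$T_k=\{t\ne0:t+\mathcal S_k\subset\mathcal S\}$$
decrease with $k$. For large $k$, every translate of $\mathcal S_k$ inside $\mathcal S$ must contain $0$, so $T_k$ is finite.

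If no $T_k$ were empty, some $t$ would belong to all of them. Then $t+\mathcal S\subset\mathcal S$, and every $T_k$ would contain $t,2t,3t,\dots$, a contradiction. Take $F=\mathcal S_k$ with $k\ge1$ and $T_k=\emptyset$. □

#### Appendix A.2.2. Proof of Lemma 3

First replace each site $s(a,b,i)$ by its ideal position $t_b-t_a+s_i$, both in the sum and in the definition of $b(a)$. In the exact version this changes nothing.

In the approximate version, the sum is unchanged unless one of at most $M_l^2(k+1)$ level-$k$ codes changes. By (3), stationarity, H2 and (4), this has probability at most $C2^{-l}$. The expectation therefore moves by at most $2C2^{-l}\sup|h|$.

Now fix $u$ and write $h_b=h(u,\Pi_k(t_b),q_k(Y_{t_b}))$. In the ideal sum, translate the term of index $a$ by $t_a$. By stationarity, this term has the same expectation as
$$\sum_{b>a}h_b\,\mathbf 1\big\{\Pi_k(t_b)=\Pi_k(t_a),\ \ \Pi_k(t_c)\ne\Pi_k(t_a)\text{ for }a<c<b\big\}.$$
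Sum over $a$. An index $b$ is counted once if its pattern has occurred earlier in $\Pi_k(t_1),\dots,\Pi_k(t_{M_l})$, and is not counted otherwise. At most $K_k$ indices are first occurrences. The total thus differs from $\sum_{b\le M_l}h_b$ by at most $K_k\sup|h|$.

Each $h_b$ has expectation $\mathbb Eh(u,\Pi_k(0),q_k(Y_0))$. Divide by $M_l=2^lK_k$ and integrate over $u$. □

#### Appendix A.2.3. Proofs of Lemmas 4 and 5

For Lemma 4, note that $X\Lambda$ determines $(X,\Lambda)$. In both models, therefore, $\zeta$ is $\mathcal G$-measurable and $Y^*$ has sign $\theta\zeta$ on $\{\zeta\ne0\}$. By (i), the law of $(\zeta,\widetilde Y_n)$ does not depend on $\theta$. Hence, for every $n$,
$$\sum_{\theta=\pm1}\mathbb P_\theta\big(\zeta\ne0,\ \theta\zeta\widetilde Y_n\le0\big)\ge\mathbb P_1(\zeta\ne0)>0 .$$

For Lemma 5, fix a Borel set $B$ and $\varepsilon>0$. Let $\mathcal U(B,\varepsilon)$ be the set of $g\in C(\mathbb K)$ such that $\int|f\circ g-\mathbf 1_B|\,d\nu<\varepsilon$ for some continuous $f:\mathbb R\to[0,1]$. This set is open, by dominated convergence.

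To see that it is dense, take $g_0\in C(\mathbb K)$ and $\delta>0$. Partition $\mathbb K$ into finitely many Borel sets, each contained in $B$ or in its complement, on which $g_0$ oscillates by less than $\delta$. Shrink them to compact sets of total mass greater than $1-\varepsilon$. By Tietze's theorem, some continuous $g$ within $2\delta$ of $g_0$ takes distinct constant values on these compact sets. Then $g\in\mathcal U(B,\varepsilon)$.

By Baire's theorem, some $g$ lies in $\mathcal U(B,1/m)$ for every $m$ and every $B$ in a countable base. Each such $\mathbf 1_B$ is then an $L^1(\nu)$ limit of functions of $g$. □

#### Appendix A.2.4. Convergence of the Predictor

We prove (a)⇒(b) in Theorems 1, 2 and 3. The implications (b)⇒(c) are immediate.

Let $\mathcal H_l=\sigma(u,\Pi_{k_l}(0))$. By (2), these σ-fields increase. They generate $\sigma(u)\vee\mathcal G$, because the maps $d(\cdot,x_m)$ generate the Borel σ-field of $\mathcal E$. By the choice of $k_{l+1}$, the variable $W_l$ is $\mathcal H_{l+1}$-measurable. Write $W_l=D_l+e_l+\mu_l$, where
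$$D_l=W_l-\mathbb E(W_l\mid\mathcal H_l),\qquad e_l=\mathbb E\big(W_l-q_l(Y_0)\mid\mathcal H_l\big),\qquad \mu_l=\mathbb E\big(q_l(Y_0)\mid\mathcal H_l\big).$$

By (2), (F2) and the independence of $u$, we have $\mu_l\to Y^*$ almost surely.

The sign of $e_l$ is a function of $(u,\Pi_{k_l}(0))$. Apply Lemma 3 with $h$ equal to this sign times $q_l(y)$. This gives
$$\mathbb E|e_l|\le C'(l+1)2^{-l}. \tag{8}$$
The bound is summable, so $e_l\to0$ almost surely.

Next apply the Cauchy–Schwarz inequality to (5), and Lemma 3 with $h=q_l(y)^2$. This gives
$$\mathbb ED_l^2\le\mathbb EW_l^2\le2\,\mathbb E\min(Y_0^2,l^2)+2+C'(l+1)^22^{-l}. \tag{9}$$
Since $\sum_l\min(y^2,l^2)/l^2\le3|y|$, fact (F1) applies. Adding the three terms, $\widehat Y_n(u)\to Y^*$ almost surely on the product space. By Fubini's theorem, for almost every realization of the field the convergence holds for almost every $u$. The medians therefore converge to $Y^*$.

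Suppose now that $\mathbb EY_0^2<\infty$. By (9), the orthogonal variables $D_l$ are bounded in $L^2$, so their averages tend to $0$ in $L^2$. Since $|e_l|\le2(l+1)$, (8) gives $\mathbb Ee_l^2\to0$. Also $q_l(Y_0)\to Y_0$ in $L^2$, so $\mu_l\to Y^*$ in $L^2$. The result follows from
$$(\widehat Y_n-Y^*)^2\le2\int_0^1(\widehat Y_n(u)-Y^*)^2\,du .\qquad\square$$

#### Appendix A.2.5. Necessity in Theorem 1

Suppose the design is not replicating, and take $F$ from Lemma 2. Let $V^j_s$, for $j\in F\setminus\{0\}$ and $s\in\mathbb R^N$, be independent fair signs. Let $X_s\in[1,2]$ be a fixed one-to-one function of $(V^j_{s-j})_{j\in F\setminus\{0\}}$, and put
$$\Lambda_s=\theta\prod_{j\in F\setminus\{0\}}V^j_s .$$
This field is stationary and bounded, and it has finite range.

The covariates on $\mathcal S$ involve only the signs $V^j_a$ with $a\in\mathcal S-j$. By (7), for $s\in\mathcal O$ the factor $V_s^{j(s)}$ of $\Lambda_s$ occurs in none of these covariates and in no other label. The labels on $\mathcal O$ are thus independent fair signs, independent of the covariates on $\mathcal S$. This is condition (i) of Lemma 4.

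Condition (ii) holds with $\zeta=\prod_{j\ne0}V^j_0$, since $V_0^j$ can be read from $X_j$. Lemma 4, applied to the model with constant covariate, shows that (c) fails. □

#### Appendix A.2.6. Necessity in Theorem 2

Suppose the design is not nearly replicating. There are a finite $F\subset\mathcal S$ and $\varepsilon>0$ such that, for every $t$, one of the closed balls $B(t+j,\varepsilon)$, $j\in F$, misses $\mathcal O$. Enlarge $F$ so that it contains $0$ and $s_1$. Then reduce $\varepsilon$ so that these balls are disjoint.

Take a Poisson process of unit intensity. Retain the points $\tau$ that have no other point within distance $\operatorname{diam}F+2\varepsilon$, as in the hard-core model of Matérn (1986). All the balls $B(\tau+j,\varepsilon)$ are then disjoint. Independently for each retained $\tau$, draw signs $(\sigma_{\tau,j})_{j\in F}$ uniformly among those with product $\theta$. Define:

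- $\Lambda_s=\sigma_{\tau,j}$ on $B(\tau+j,\varepsilon)$, and $\Lambda_s=1$ outside all the balls;
- $X_s=2$ on the balls $B(\tau+s_1,\varepsilon)$, and $X_s=1$ elsewhere.

This field is stationary and bounded, and it has finite range. Its values at $0$ and $h$ can differ only if some ball contains exactly one of these two points. That event has probability $O(\|h\|)$, so H2 holds.

Given the retained points, the labels on $\mathcal O$ involve only a proper subset of the signs attached to each $\tau$. Such signs are independent and fair for both values of $\theta$. The covariate involves no signs. This gives condition (i) of Lemma 4.

The event $\{X_{s_1}=2\}$ has positive probability. On it, some retained $\tau$ satisfies $\|\tau\|\le\varepsilon$, so $\Lambda_j=\sigma_{\tau,j}$ for all $j\in F$. Condition (ii) therefore holds with
$$\zeta=\mathbf 1\{X_{s_1}=2\}\prod_{j\in F\setminus\{0\}}\Lambda_j .$$
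By Lemma 4, (c) fails. □

#### Appendix A.2.7. Necessity in Theorem 3

Suppose the design is not replicating, and take $F$ from Lemma 2. Rescale so that distinct sites of $\mathcal S$ are at distance at least $1$. Put $\kappa=2^{-|F|}$.

We shall plant a clue about $Y_0$ and wait until the rule uses it. We then cancel the clue at the target, by a modification too fine to be seen at the sites sampled so far. This is repeated infinitely often.

**The fields.** Let $G$ be a centered stationary Gaussian field with unit variance and smooth paths, whose covariance vanishes at distances at least $1$. Smoothing white noise with a compactly supported bump gives such a field. Let $\Phi$ be the standard normal distribution function. The field $\Phi(G)$ has uniform marginals, and its restrictions to sets at mutual distances at least $1$ are independent.

A *layer* is a pair $\lambda=(k,\sigma)$, with $k\ge1$ and $\sigma=\pm1$. Take independent copies
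$$T,\qquad \Theta^\lambda,\qquad V^{\lambda,j},\qquad B^{k,j}\qquad(j\in F)$$
of $\Phi(G)$. Each layer carries fields $A^{\lambda,j}$, $j\in F$, with values in $\mathbb R/\mathbb Z$. If the layer is *idle*, then $A^{\lambda,j}_s=V^{\lambda,j}_s$. If it is *active at scale* $\eta\in(0,1]$, then
$$A_s^{\lambda,j}=V^{\lambda,j}_{s/\eta}\quad(j\ne0),\qquad A_s^{\lambda,0}=T_s+\frac\sigma2\,\Theta^\lambda_s-\sum_{j\ne0}V^{\lambda,j}_{s/\eta}. \tag{10}$$

The two layers of *block* $k$ are merged into the complex-valued fields
$$R^{k,j}_s=\big(B^{k,j}_s-\tfrac12\big)_+\exp\big(2\pi\mathrm iA_s^{(k,1),j}\big)+\big(\tfrac12-B^{k,j}_s\big)_+\exp\big(2\pi\mathrm iA_s^{(k,-1),j}\big).$$
Finally, put
$$U_s=\big(R^{k,j}_{s-j}\big)_{k\ge1,\,j\in F},\qquad Y_s=\psi(T_s),\qquad \psi(t)=\frac\kappa2+\sin2\pi t .$$

The variable $U_s$ lies in a countable product $\mathbb K$ of closed discs, which is compact and metrizable. Whatever the states of the layers, $(U,Y)$ is stationary, has continuous paths, and has range at most $1+\operatorname{diam}F$.

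We use $U$ as the covariate for now. When $F\subset\mathcal S_n$, the data split into two parts:

- the *central part* $R_0=(R_0^{k,j})_{k,j}$;
- the *peripheral part*, formed by the $R^{k,j}_a$ with $a\in(\mathcal S_n-j)\setminus\{0\}$ and the $Y_s$ with $s\in\mathcal O_n$.

Every peripheral argument has norm at least $1$. Hence $(T_0,R_0)$ is independent of the peripheral part, even for $n=\infty$.

**The central part.** Let $\chi(t)=\operatorname{sign}\sin2\pi t$. Given $T_0$, the vectors $(A_0^{\lambda,j})_{j\in F}$ of different layers are independent. That of an idle layer is uniform on $(\mathbb R/\mathbb Z)^F$. By (10), that of an active layer has density
$$1+\sigma\chi\Big(\sum_j\alpha_j-T_0\Big),$$
so each of its proper subvectors is uniform.

The signs of $B_0^{k,j}-\frac12$ are fair and independent of the moduli $|R_0^{k,j}|$. They decide which layer supplies each angle in block $k$. For each of the two layers, the probability that it supplies all the angles is $\kappa$. If both layers contribute, the angles are uniform. Given $T_0$ and the moduli, the blocks are therefore independent, and the angles of block $k$ have density
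$$1+\kappa\,(a_{k,1}-a_{k,-1})\,\chi\Big(\sum_j\alpha_j-T_0\Big), \tag{11}$$
where $a_{k,\sigma}$ is $1$ for an active layer and $0$ for an idle one. The scales do not appear in (11).

Call block $k$ *balanced* if $a_{k,1}=a_{k,-1}$. We need two cases.

*Case 1: all blocks are balanced.* Then $T_0$ is independent of the data, and
$$Y^*=\int_0^1\psi(t)\,dt>0. \tag{12}$$

*Case 2: one block has $a_{k,1}=1$ and $a_{k,-1}=0$, and all the others are balanced.* Let $\Sigma$ be the sum of the angles of that block. By (11), $\Sigma$ is uniform and
$$Y^*=\int_0^1\psi(t)\big(1+\kappa\chi(\Sigma-t)\big)\,dt .$$
This is continuous in $\Sigma$, and equals $\kappa/2-2\kappa/\pi<0$ at $\Sigma=0$. Hence
$$\mathbb P(Y^*<0)=p>0, \tag{13}$$
where $p$ depends neither on $k$ nor on the scales.

Integrating (11) over $T_0$ shows that the central part has the same law in both cases.

**The peripheral part.** Let $\delta_n$ be the minimum of $1$ and the smallest distance between distinct points of the finite set $\mathcal S_n-F$. The sequence $\delta_n$ is positive and nonincreasing. Suppose a layer $\lambda$ is idle, or active at a scale $\eta\le\delta_n$. We claim that the variables
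$$A^{\lambda,j}_a,\qquad j\in F,\quad a\in(\mathcal S_n-j)\setminus\{0\}, \tag{14}$$
are independent and uniform, and jointly independent of the field $T$.

For an idle layer, this follows from the separation of $\mathcal S$. For an active layer, the variables $V^{\lambda,j}_{a/\eta}$, with $j\ne0$ and $a\in\mathcal S_n-F$, are independent and uniform. This settles the terms of (14) with $j\ne0$. Each remaining term $A_s^{\lambda,0}$, $s\in\mathcal O_n$, contains the summand $-V^{\lambda,j(s)}_{s/\eta}$. By (7), this summand occurs in no other term of (14). The claim follows.

The layers and the fields $B^{k,j}$ are mutually independent given $T$. Consequently, *the law of the peripheral part at sample size $n$ is unchanged when any collection of idle layers is activated at scales at most $\delta_n$.*

**Reduction to a real covariate.** The law $\nu$ of $U_s$ does not depend on the states of the layers. Indeed, the points $s-j$, $j\in F$, are at mutual distances at least $1$. At each of them, $U_s$ involves only one of the $|F|\ge2$ fields of each layer, and these values are uniform and independent.

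Take $g$ from Lemma 5 for this $\nu$, and put $X_s=g(U_s)$. After an affine change, $X$ takes values in the interval provided by H5. The field $(X,Y)$ is bounded, has finite range, and satisfies H1 and H3. Each $X_s$ generates the same σ-field as $U_s$ up to null sets, so (12) and (13) remain valid. Equalities between laws of the data are preserved as well.

**The contradiction.** Suppose a rule is sign-consistent for all these fields. Choose $n_0$ with $F\subset\mathcal S_{n_0}$. Given $n_0<\dots<n_{k-1}$, let $\mathbb P_k$ be the law under which:

- layer $(i,1)$ is active at scale $\delta_{n_{i-1}}$ for $i\le k$;
- layer $(i,-1)$ is active at scale $\delta_{n_i}$ for $i<k$;
- all other layers are idle.

This is Case 2. By (13) and sign consistency, there is $n_k>n_{k-1}$ with
$$\mathbb P_k(\widetilde Y_{n_k}<0)\ge p/2 .$$

Let $\mathbb P_\infty$ be the law under which every layer $(i,1)$ is active at scale $\delta_{n_{i-1}}$ and every layer $(i,-1)$ is active at scale $\delta_{n_i}$. This is Case 1. It is obtained from $\mathbb P_k$ by activating idle layers at scales at most $\delta_{n_k}$.

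At sample size $n_k$, the central and peripheral parts are independent, and each has the same law under $\mathbb P_k$ and $\mathbb P_\infty$. Therefore
$$\mathbb P_\infty(\widetilde Y_{n_k}<0)\ge p/2\qquad\text{for all }k .$$
By (12), $Y^*$ is a positive constant under $\mathbb P_\infty$. This contradicts sign consistency, so (c) fails. □

#### Appendix A.2.8. Proof of Theorem 4

For $k\ge J$, the indicator $\mathbf 1\{Y_s=j\}$ is a function of $(u,q_k(Y_s))$. Appendix A.2.4 thus applies with this indicator in place of $q_l(Y_s)$, and gives $\widehat p_{n,j}\to p_j^*$ almost surely. Almost surely, $\widehat g_n$ then maximizes $j\mapsto p_j^*$ for all large $n$. By dominated convergence,
$$\mathbb P(\widehat g_n\ne Y_0)=1-\mathbb Ep^*_{\widehat g_n}\to L^* .$$

For necessity, use only two classes and identify them with $\pm1$. Any other output of a classifier can be changed to $+1$ without increasing its error.

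Statements 1 and 2 follow from Appendices A.2.5 and A.2.6. We use Lemma 4 for the model with covariate $X$ and response $\Lambda$, with $X$ mapped affinely into the interval of H5.

For statement 3, repeat Appendix A.2.7 with $\psi(t)=\operatorname{sign}(\kappa/2+\sin2\pi t)$, where $\operatorname{sign}0=1$. The label is continuous in probability. Its mean is
$$m=\frac2\pi\arcsin\frac\kappa2\in(0,\kappa/2],$$
so (12) holds. In Case 2, the value of $Y^*$ at $\Sigma=0$ is $m-\kappa(1-m)<0$, so (13) holds. The rest of the argument is unchanged. □

#### Appendix A.2.9. Proofs of Corollaries 1 and 2

For Corollary 1, let $m=m_n\le n$ tend to infinity so slowly that
$$(m+1)2^m\sum_{s\in\mathcal S_m}(1+\|s\|)\le\log n$$
for large $n$. The variable $\widehat Y_m(u)$ depends only on $u$ and the level-$m$ codes of the data on $\mathcal S_m$. By (3), its values computed from $Z_{\cdot,n}$ and from $Z$ differ with probability at most $Cn^{-\beta}\log n$. Both therefore converge to $Y^*$ in probability on the product space. To pass to the median, use
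$$\mathbb P(|\widehat Y_m-Y^*|>\varepsilon)\le2\,\mathbb P(|\widehat Y_m(u)-Y^*|>\varepsilon).$$

For Corollary 2, statement 2 follows from Theorem 3, because the jittered grid is separated and almost surely not replicating.

For statement 1, stationarity lets us translate the design so that the sites are $i+\xi_i$ and the target is $\xi_0$. The field
$$\big((\xi_i,X_{i+\xi_i}),\,Y_{i+\xi_i}\big),\qquad i\in\mathbb Z^N,$$
is well defined by H3 and is stationary on $\mathbb Z^N$. Apply the exact predictor to this field, with covariate space $[0,1/2]^N\times\mathcal E$ and the replicating design $\mathbb Z^N\setminus\{0\}$. The chains of Lemma 1 lie in $\mathbb Z^N$, so Appendix A.2.4 applies.

The predictor converges almost surely to the conditional expectation of $Y_{\xi_0}$ given the jitters and all the data. The jitters are independent of the field, and the σ-field of the data is countably generated. By Fubini's theorem, for almost every value of the jitters the convergence is almost sure and the limit is the $Y^*$ of that fixed design. □
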